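\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{assumption}[Theorem]{Assumption}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Sh}{\mathsf{S}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Machine learning for semilinear PDEs at polynomial cost,\\ training included}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that stochastic gradient descent on a Feynman--Kac fixed point loss trains a neural network to solve semilinear heat equations at a cost polynomial in both the dimension and the inverse accuracy. The maturity is arbitrary, and the terminal condition is any $C^1$ function that is bounded together with its gradient. The non-linearity is analytic and may depend on the gradient through linear and quadratic forms, which covers Allen--Cahn equations and Hamilton--Jacobi--Bellman equations with quadratic control costs. The network is a ReLU layer fed with the data of the problem at randomly shifted points.
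\end{abstract}

\section{Introduction}

We study how much it costs to train a neural network to solve, for large $d$, the equation
\begin{align}
-\partial_t u-\tfrac12\Delta u=f(t,x,u,Du),\qquad u(T,\cdot)=g,\qquad t<T,\ x\in\R^d,
\label{eq:pde}
\end{align}
with a driver of the form
\begin{align}
f(t,x,y,z)=F\big(\phi(t,x),\,y,\,q(z)\big),\qquad q_i(z)=a_i\cdot z+z\cdot H_iz,\quad i=1,\dots,p.
\label{eq:driver}
\end{align}
Here $F$ is a fixed function of $2p+1$ variables, the $a_i$ are vectors and the $H_i$ are symmetric matrices. No structure is imposed on $g$ or on $\phi=(\phi_1,\dots,\phi_p)$: they are bounded with their gradients, and they are known only through evaluations. A constant drift and a constant volatility can be included by an affine change of variables.

The cost of grid methods is exponential in $d$. Branching methods \cite{HOTTW} write $u$ as an expectation over random trees, but in general they need a short maturity or a small non-linearity. Multilevel Picard approximations \cite{HJKNW} have a cost polynomial in $d$ and in the inverse accuracy $1/\eps$ for every maturity when $f$ does not depend on $Du$. The random level Picard method \cite{BDFJK} has recently extended this to drivers depending on $Du$. These are Monte Carlo estimators of the solution at one point.

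Machine learning methods, such as Deep BSDE \cite{HJE} or the fixed point algorithm of Chan-Wai-Nam, Mikael and Warin \cite{CMW}, instead minimize a non-convex loss over the weights of a network. Three kinds of results support them:
\begin{itemize}
\item A small loss implies a small error. This is proved in \cite{HL} for Deep BSDE. It is proved in \cite{CMW} for the fixed point loss, when $f$ does not depend on $Du$ and has a small Lipschitz constant.
\item Accurate networks of polynomial size exist \cite{HJKN,NN,AJKP}. Their weights are copied from a multilevel Picard estimator, and nothing is said about training.
\item Training converges in some situations. Gonon \cite{Gon} gives a complete analysis, without the curse of dimensionality, for random feature networks and linear equations of Black--Scholes type. In \cite{CCFZ}, stochastic gradient descent is combined with Picard iterations on sparse grids, at a cost containing a power of $\log(1/\eps)$ that grows with $d$. For semilinear elliptic equations, \cite{SSC} proves global convergence as the width and the training time tend to infinity.
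\end{itemize}
None of these results bounds the cost of training on a non-linear equation by a polynomial in $d$ and $1/\eps$. The convergence of the gradient method is left open in \cite{CMW}, and the lack of a proof that deep learning methods avoid the curse of dimensionality is stressed again in \cite{BDFJK}.

We have three aims:
\begin{itemize}
\item to build a random network, whose initialization does not depend on $F$, from two devices of \cite{CMW}: giving $g$ to the network as an input, and drawing samples only once;
\item to prove that, for analytic $F$ and every maturity, plain stochastic gradient descent trains this network to approximate $(u,Du)$ within $\eps$, at a total cost of $d^7$ times a power of $1/\eps$ that does not depend on $d$ (Theorem \ref{th:main});
\item to prove that the same algorithm converges for every locally Lipschitz $F$, at a cost $C(\eps)d^7$.
\end{itemize}
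To our knowledge this is the first polynomial bound on the whole training of a network for non-linear equations with unstructured data.

Several tools are borrowed. Tree expansions come from branching methods \cite{HOTTW}. To keep their size independent of $d$ we use the gradient lift of \cite{BDFJK}, in which Hessians only act on vectors. Summing a series outside its disc of convergence by a conformal map is classical; see \cite{Bar} for its use in algorithms. The comparison with a random feature model follows \cite{RR,Dan}, and the descent argument uses an inequality of the type studied in \cite{HMR}.

\section{The existing fixed point algorithm}
\label{sec:existing}

Throughout, $|\cdot|$ is the Euclidean norm, $G$ is a standard Gaussian vector of $\R^d$, and $X_t=x_0+W_t$ is a Brownian motion started at a given point. We write
\[
\rho=\rho(t)=\sqrt{T-t},\qquad P_r\psi(x)=\E\,\psi(x+\sqrt r\,G).
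\]
For bounded Borel $\psi$, the gradient of $P_r\psi$ is given by a Malliavin weight:
\begin{align}
DP_r\psi(x)=r^{-1/2}\,\E\big[G\,\psi(x+\sqrt r\,G)\big].
\label{eq:weight}
\end{align}
For a bounded Borel function $h$ on $[0,T]\times\R^d$, set
\[
Kh(t,\cdot)=\int_t^TP_{r-t}h(r,\cdot)\,dr,\qquad \Kc h=(Kh,DKh),\qquad \Gc(t,\cdot)=P_{T-t}(g,Dg).
\]
The Feynman--Kac formula turns \eqref{eq:pde} into an equation for $U=(u,Du)$:
\begin{align}
U=\Gc+\Kc[f(\cdot,U)].
\label{eq:fk}
\end{align}

It is convenient to parameterize time by an angle, as in \cite{BDFJK}. For $\alpha\in[0,\pi/2]$ define the shift
\[
(\Sh_{\alpha,G}h)(t,x)=h\big(t+\rho^2\sin^2\alpha,\ x+\rho\sin\alpha\;G\big).
\]
The substitution $r=t+\rho^2\sin^2\alpha$ gives
\begin{align}
\sqrt{r-t}=\rho\sin\alpha,\qquad \sqrt{T-r}=\rho\cos\alpha,\qquad dr=2\rho^2\sin\alpha\cos\alpha\,d\alpha.
\label{eq:subst}
\end{align}
Hence, for $\alpha$ uniform on $[0,\pi/2]$ and independent of $G$,
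\begin{align}
\Kc h=\E\big[\pi\rho\cos\alpha\;(\rho\sin\alpha,\,G)\;\Sh_{\alpha,G}h\big].
\label{eq:Kmc}
\end{align}

The first scheme of \cite{CMW} represents $U$ by a network with $1+d$ outputs. It minimizes the mean square residual of \eqref{eq:fk} at a random point $(\zeta,X_\zeta)$. Three of its features matter here.
\begin{enumerate}
\item The date $\zeta$ is uniform. We give it an exponential density, which removes every smallness condition.
\item The inner expectation is computed with samples that are drawn only once. We renew the samples in the loss, and put frozen samples inside the network instead.
\item After training, the right-hand side of \eqref{eq:fk} is evaluated once more with many samples. We keep this post-processing, which yields the value at $(0,x_0)$.
\end{enumerate}

\section{A neural network architecture fed with the data}
\label{sec:arch}

It is observed in \cite{CMW} that Deep BSDE networks improve when $g(X_t)$ is added to their inputs. Each of our hidden units receives the values of $g$, of $\phi$ and of their gradients at a few shifted points. A random tree decides how these shifts are correlated.

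\subsection{Random trees}

We use four probability laws on $[0,\pi/2]$:
\[
\nu_0=\delta_{\pi/2},\qquad \nu_1=\sin 2\alpha\,d\alpha,\qquad \nu_2=\sin\alpha\,d\alpha,\qquad \nu_3=\tfrac2\pi\,d\alpha .
\]
Let $\alpha$ have law $\nu_j$ and be independent of $G$. For a scalar or vector function $h$ and vector functions $v,v'$, set
\[
A_jh=\E[\Sh_{\alpha,G}h],\qquad B_j(v,v')=\E\big[(G\cdot v)\,\Sh_{\alpha,G}v'\big].
\]
The function $v$ is not shifted.

A \emph{tree} $\tau$ is a finite expression with $|\tau|$ nodes. It has a \emph{value} $[\tau]$, which is a function of $(t,x)$. The tree is of scalar or vector type according to its value. The scalar leaves are $1,\rho,g,\phi_1,\dots,\phi_p$, and the vector leaves are $Dg,D\phi_1,\dots,D\phi_p,a_1,\dots,a_p$. The value of a leaf is the function itself. The other trees are formed by the following rules, where $1\le i\le p$ and $0\le j\le3$.
\begin{center}
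\begin{tabular}{|l|l|l|}
\hline
Rule & Arguments & Value\\
\hline
product & $\tau'$ scalar, $\tau''$ of any type & $[\tau']\,[\tau'']$\\
scalar product & $\tau',\tau''$ vector & $[\tau']\cdot[\tau'']$\\
matrix $i$ & $\tau'$ vector & $H_i[\tau']$\\
average $j$ & $\tau'$ of any type & $A_j[\tau']$\\
derivative $j$ & $\tau',\tau''$ vector & $B_j([\tau'],[\tau''])$\\
\hline
\end{tabular}
\end{center}
A \emph{random tree} of a given type is drawn recursively. With probability $2/3$ it is a uniformly chosen leaf of this type. Otherwise we choose uniformly one of the rules that produce this type, and we draw its arguments independently.

\subsection{The inputs attached to a tree}

Give each internal node its own independent Gaussian vector $G$. Give each average or derivative node of index $j$ an independent angle $\alpha$ of law $\nu_j$, and write $\Sh=\Sh_{\alpha,G}$. We attach to every tree a list $\gamma$ of scalar functions of $(t,x)$. A vector tree also has a vector function $\xi$, called its head.

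The list of a scalar leaf consists of the leaf. A vector leaf has an empty list and is its own head. For the other trees, primes refer to the arguments:
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Rule & List & Head (vector trees only)\\
\hline
product & $(\gamma',\gamma'')$ & $\xi''$\\
scalar product & $(\gamma',\gamma'',G\cdot\xi',G\cdot\xi'')$ & \\
matrix $i$ & $\gamma'$ & $H_i\xi'$\\
average $j$ & $\Sh\gamma'$ & $\Sh\xi'$\\
derivative $j$ & $(\gamma',G\cdot\xi',\Sh\gamma'')$ & $\Sh\xi''$\\
\hline
\end{tabular}
\end{center}
After composing the shifts, every entry of a list is a constant or has one of the forms
\begin{align}
c\rho,\qquad \psi(T-c^2\rho^2,\,x+\rho v),\qquad v'\cdot D\psi(T-c^2\rho^2,\,x+\rho v).
\label{eq:entries}
\end{align}
Here $\psi$ is $g$ or some $\phi_i$, while $c\in[0,1]$ and $v,v'\in\R^d$ are random but do not depend on $(t,x)$.

\subsection{The network}

A \emph{unit} is drawn as follows. Choose a type with a fair coin, then a random tree of this type, then its list. If the tree is of vector type, append the entry $G_0\cdot\xi$, where $G_0$ is a new standard Gaussian vector. Call the resulting list $\gamma=(\gamma_1,\dots,\gamma_k)$. Finally draw, independently, $w^0$ uniformly in $\{-1,1\}^k$ and $b^0$ with density $e^{-b}$ on $\R_+$.

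Given $m$ independent units, the network is
\begin{align}
U_\theta(t,x)=\frac1{\sqrt m}\sum_{j=1}^m c_j\,\big(w_j\cdot\gamma^j(t,x)-b_j\big)_+,\qquad c_j\in\R^{1+d}.
\label{eq:net}
\end{align}
The lists $\gamma^j$ are frozen, and all the weights $\theta=(c_j,w_j,b_j)_{j\le m}$ are trained. The initial value $\theta_0$ is given by $c_j=0$, $w_j=w_j^0$, $b_j=b_j^0$. Thus the network starts from the zero function, and nothing in it depends on $F$.

\section{A new machine learning algorithm}

\subsection{The scheme}

Let $M$ be a bound on the data and on the solution, as in Section \ref{sec:conv}. Let $\Pi$ be the projection onto the centered ball of radius $M+2$ of $\R^{1+d}$, and set
\[
\bar f(t,x,V)=f(t,x,\Pi V),\qquad \Tc V=\Gc+\Kc[\bar f(\cdot,V)].
\]
Fix $L\ge1$, depending only on $(M,p,F)$, that bounds both $|\bar f|$ and the Lipschitz constant of $\bar f$ in $V$. Let $\zeta$ be independent of $X$, with density proportional to $e^{\beta t}$ on $[0,T]$, where $\beta=1+16L^2$. The loss is
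\[
\ell(\theta)=\|U_\theta-\Tc U_\theta\|^2,\qquad\text{where}\quad \|V\|^2=\E\,|V(\zeta,X_\zeta)|^2
\]
and the expectation is over $(\zeta,X_\zeta)$ only. The associated scalar product is $\langle\cdot,\cdot\rangle$.

By \eqref{eq:Kmc}, one inner sample $(\alpha,G)$ with $\alpha$ uniform gives an unbiased estimator of $\Tc V$:
\[
\widehat\Tc V(t,x)=(g,Dg)(x+\rho G)+\pi\rho\cos\alpha\;(\rho\sin\alpha,\,G)\;\Sh_{\alpha,G}[\bar f(\cdot,V)](t,x).
\]
Two independent inner samples give an unbiased estimator of the loss, as in \cite{Bai}:
\[
\widehat\ell(\theta)=\big(U_\theta-\widehat\Tc^1U_\theta\big)(\zeta,X_\zeta)\cdot\big(U_\theta-\widehat\Tc^2U_\theta\big)(\zeta,X_\zeta).
\]
Its gradient $\nabla\widehat\ell$ is computed by the chain rule. We use $1_{\{r>0\}}$ as the derivative of $r_+$. As the gradient of $\bar f$ in $V$ we use any Borel function $\bar f'$ with $|\bar f'|\le L$ that equals this gradient where it exists.

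The algorithm has a single integer parameter $n$.
\begin{enumerate}
\item Draw the network \eqref{eq:net} with $m=n^3$ units.
\item For $0\le k<n^3$, set $\theta_{k+1}=\theta_k-n^{-2}\,\nabla\widehat\ell(\theta_k)$, with new samples at each step.
\item Let $\widehat\theta$ be chosen uniformly among $\theta_0,\dots,\theta_{n^3-1}$, and return the function $\Pi U_{\widehat\theta}$.
\item As a post-processing, return the mean $\widehat U_0$ of $\widehat\Tc U_{\widehat\theta}(0,x_0)$ over $n$ new inner samples.
\end{enumerate}
The cost counts elementary operations on real numbers, scalar random draws, and evaluations of $g$, $\phi$, $f$ and their gradients.

\subsection{Convergence and cost}
\label{sec:conv}

Fix $T$, $p$, $F$ and $M\ge\max(1,\sqrt T)$.

\begin{assumption}\label{ass:data}
The functions $g,\phi_i$ and their gradients in $x$ are continuous and bounded by $M$. Moreover $|a_i|\le1$, and the $H_i$ have operator norm at most $1$.
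\end{assumption}
\begin{assumption}\label{ass:sol}
$F$ is locally Lipschitz, and \eqref{eq:fk} has a solution $U$ with $|U|\le M$.
\end{assumption}
\begin{assumption}\label{ass:an}
$F$ is real analytic on $\R^{2p+1}$.
\end{assumption}
Examples are given in Section \ref{sec:examples}. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. \emph{All constants depend only on $(T,M,p,F)$.} In particular they do not depend on $d$, $x_0$, $g$, $\phi$, $a_i$ or $H_i$.

The first proposition says that $U$ is close to a combination of trees with coefficients of polynomial size, whatever the maturity. We place scalar values in the first coordinate of $\R^{1+d}$ and vector values in the last $d$ coordinates. We also set
\[
Q_0=2e^{32M^2},\qquad Q_1=3(2p+9),\qquad Q=Q_0Q_1 .
\]

\begin{proposition}\label{prop:trees}
Under Assumptions \ref{ass:data}, \ref{ass:sol} and \ref{ass:an}, for every $\eps\in(0,1]$ there are real numbers $s_\tau$ such that
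\[
\sup_{t,x}\Big|U-\sum_\tau s_\tau[\tau]\Big|\le\eps,\qquad \sum_\tau|s_\tau|\,Q^{|\tau|}\le C\eps^{-\kappa}.
\]
\end{proposition}

We next pass from trees to units. Let $\sigma(t,x)=(w^0\cdot\gamma(t,x)-b^0)_+$ be the initial output of a random unit.

\begin{proposition}\label{prop:units}
Under Assumptions \ref{ass:data} and \ref{ass:sol}, for every $\eps\in(0,1]$ there is a random vector $c^\star\in\R^{1+d}$, which is a function of the variables defining the unit, such that
\[
\sup_{t,x}\big|\E[c^\star\sigma(t,x)]-U(t,x)\big|\le\eps,\qquad
\sup_{t,x}\E\big[|c^\star|^2\big(1+\sigma(t,x)^2\big)\big]\le d\,\Lambda(\eps).
\]
The number $\Lambda(\eps)\ge1$ depends only on $\eps$ and $(T,M,p,F)$. Under Assumption \ref{ass:an}, $\Lambda(\eps)\le C\eps^{-\kappa}$.
\end{proposition}

The vector $c^\star$ is not known to the algorithm. The next proposition shows that gradient descent does almost as well, although the loss is not convex.

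\begin{proposition}\label{prop:sgd}
Under Assumptions \ref{ass:data} and \ref{ass:sol}, for all $n\ge d$ and $\eps\in(0,1]$,
\[
\E\big[\,1\wedge\|U_{\widehat\theta}-U\|^2\big]\le C\Big(\eps^2+\frac{d\,\Lambda(\eps)}n+\frac1{\sqrt n}\Big).
\]
\end{proposition}

Together they give our main result. With $X$ independent of the algorithm, define
\[
\mathrm{Err}(n)=\E\Big[\int_0^T\big|\Pi U_{\widehat\theta}-U\big|^2(t,X_t)\,dt+\big|\widehat U_0-U(0,x_0)\big|^2\Big].
\]

\begin{Theorem}\label{th:main}
Let Assumptions \ref{ass:data} and \ref{ass:sol} hold, and let $n\ge d$. The expected cost of the algorithm is at most $Cdn^6$. Moreover:
\begin{enumerate}
\item Under Assumption \ref{ass:an}, there are constants $C,\kappa$ such that
\[
\mathrm{Err}(n)\le C\,(d/n)^{1/\kappa}.
\]
Hence, for every $\eps\in(0,1]$, a mean square error $\eps^2$ is reached at an expected cost $O(d^7\eps^{-12\kappa})$.
\item Without Assumption \ref{ass:an}, $\mathrm{Err}(n)\le\varpi(d/n)$, where the function $\varpi$ depends only on $(T,M,p,F)$ and tends to $0$ at $0$. Hence a mean square error $\eps^2$ is reached at an expected cost $C(\eps)d^7$.
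\end{enumerate}
\end{Theorem}

The proofs are in Sections \ref{sec:prelim} to \ref{sec:demoth} of the Appendix.

\section{Discussion}

\paragraph{What training does.} A branching estimator gives each tree the coefficient that it has in a perturbation series, and this series can diverge for long maturities. Proposition \ref{prop:trees} shows that the same kind of trees suffices for every maturity once the coefficients are changed. Gradient descent finds suitable weights from evaluations of the driver and of its gradient. It needs neither the Taylor coefficients of $F$ nor its domain of analyticity.

\paragraph{Limits of the result.} The exponent $\kappa$ given by the proof is very large and grows quickly with $T$ and $L$. The theorem is therefore a statement about complexity, and we make no claim of practical efficiency. For non-analytic $F$ we do not obtain a polynomial dependence on $1/\eps$. The hidden weights are trained but move little, so the analysis belongs to the kernel regime. It does not cover fully connected networks fed with $(t,x)$ alone, nor state-dependent volatilities.

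\paragraph{Special cases.} Suppose that $f$ does not depend on $Du$. One may then delete the vector trees, the scalar product rule, and the last $d$ components of $U_\theta$ and $\Tc$. The same proofs apply, with $\Ec=\Ac_0$ in Section \ref{sec:demotrees}. They only use that $g$ and $\phi$ are bounded and Borel, and the factor $d$ disappears from Propositions \ref{prop:units} and \ref{prop:sgd}. The cost of approximating $u$ is then linear in $d$. Also, Proposition \ref{prop:sgd} never uses that $X_0$ is deterministic, so the solution can be learned under any initial law.

\appendix
\section{Supplementary materials}

\subsection{Some PDEs covered by the theorem}
\label{sec:examples}

In each example the data satisfy Assumption \ref{ass:data}. Assumption \ref{ass:sol} then holds after enlarging $M$ by an amount that does not depend on $d$.

\paragraph{The Allen--Cahn equation.} Here $f=y-y^3$. The maximum principle gives $|u|\le\max(1,\sup|g|)$. Since $\partial_yf\le1$, we also have $|Du|\le e^T\sup|Dg|$.

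\paragraph{Hamilton--Jacobi--Bellman equations.} Here $f=\phi_1(t,x)+F_0(q(z))$ with $F_0$ analytic. The case $f=\phi_1-\frac12z\cdot H_1z$ covers control of the drift with a quadratic cost, and games when $H_1$ is indefinite. Comparing $u$ with its translates and with functions of $t$ alone gives
\[
|Du|\le\sup|Dg|+T\sup|D\phi_1|,\qquad |u|\le\sup|g|+T\big(\sup|\phi_1|+|F_0(0)|\big).
\]

\paragraph{The oscillating example with a square non-linearity of \cite{CMW}.} Let $a_1=(1,\dots,1)/\sqrt d$, and let $a,r,\mu_0,\sigma_0$ be the constants of that example. We remove its truncation, which is inactive on the solution. After the affine change of variables the driver is $\phi_1(t,x)+r\sigma_0^{-2}(y\,a_1\cdot z)^2$, and the solution is $e^{a(T-t)}\cos(\mu_0t+\sigma_0\,a_1\cdot x)$.

\subsection{Preliminary estimates}
\label{sec:prelim}

For a real or complex random variable $Y$, Bessel's inequality gives
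\begin{align}
|\E[GY]|\le(\E|Y|^2)^{1/2}.
\label{eq:bessel}
\end{align}
With \eqref{eq:weight} this yields
\begin{align}
|\Kc h(t,x)|\le\int_t^T\big(1+(r-t)^{-1/2}\big)\,\big(P_{r-t}|h(r,\cdot)|^2(x)\big)^{1/2}\,dr .
\label{eq:Ksup}
\end{align}
So the norm of $\Kc$ for $N_b(V)=\sup_{t,x}e^{-b(T-t)}|V(t,x)|$ is at most $1/b+\sqrt{\pi/b}$. Taking $b$ large and applying the contraction principle proves the following lemma.

\begin{lemma}\label{lem:stab}
Let $V_0$ be bounded and Borel. Let $h(t,x,V)$ be bounded, Borel and $L'$-Lipschitz in $V$. Then $V=V_0+\Kc[h(\cdot,V)]$ has a unique bounded solution, on $[0,T]$ and on every interval $[t_1,T]$. If a bounded function $V'$ satisfies this equation up to a uniform error $\delta$, then $\sup|V-V'|\le C'\delta$, where $C'$ depends only on $T$ and $L'$.
\end{lemma}

We write $|\gamma|_1$ for the sum of the absolute values of the entries of a list. For a unit, let $o=(1,0)\in\R^{1+d}$ if its tree is scalar and $o=(0,G_0)$ otherwise.

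\begin{lemma}\label{lem:mom}
Under Assumption \ref{ass:data}, a unit has the following properties at every point $(t,x)$.
\begin{enumerate}
\item Its tree equals a given $\tau$ with probability $\Pb(\tau)\ge\frac12Q_1^{-|\tau|}$.
\item $\E[e^{4|\gamma|_1}\mid\tau]\le Q_0^{|\tau|+1}\le Q_0^{2|\tau|}$.
\item $\E[o\,\gamma_1\cdots\gamma_k\mid\tau]=[\tau]$, and $|[\tau]|\le Q^{|\tau|}$.
\item The moments of any fixed order of $|\tau|$, $|w^0|$, $b^0$ and $|\gamma|_1$ are bounded by constants.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof.} For each type there are at most $2p+9$ leaves and at most $2p+9$ rules. Every choice at a node thus has probability at least $1/Q_1$, which gives 1.

For 2, we show by induction that the list of a fixed tree satisfies $\sup_{t,x}\E e^{4|\gamma|_1}\le Q_0^{|\tau|}$. All heads are bounded by $M$. For fixed vectors $\xi',\xi''$ of norm at most $M$, the Cauchy--Schwarz inequality gives
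\begin{align}
\E\,e^{4|G\cdot\xi'|+4|G\cdot\xi''|}\le2e^{32M^2}=Q_0 .
\label{eq:gauss}
\end{align}
A leaf contributes at most $e^{4M}\le Q_0$. The product rule follows from independence, and the matrix rule does not change the list. For the average rule, condition on $(\alpha,G)$ and use that the bound for $\tau'$ is uniform in the point. For the scalar product, condition on both arguments and use \eqref{eq:gauss}. For the derivative rule, integrate first over the variables of $\tau''$, using uniformity in the point. Then integrate over $G$, using \eqref{eq:gauss}, and finally over the variables of $\tau'$. This completes the induction. The entry $G_0\cdot\xi$ of a vector unit costs one more factor $Q_0$.

All products of entries are therefore integrable. By induction, $[\tau]$ is the mean of the product of the entries of its list, multiplied by the head for a vector tree. Each step follows from independence; for the scalar product one also uses $\E[(G\cdot\xi')(G\cdot\xi'')]=\xi'\cdot\xi''$. Since $\E[G_0(G_0\cdot\xi)]=\xi$ for fixed $\xi$, the identity in 3 follows. The bound on $[\tau]$ follows from $|\gamma_1\cdots\gamma_k|\le e^{|\gamma|_1}$, \eqref{eq:bessel} and 2.

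For 4, $|\tau|$ is dominated by the total size of a Galton--Watson tree in which a node has two children with probability $1/3$ and none otherwise. This tree is subcritical, so $|\tau|$ has an exponential tail. Moreover $|w^0|^2=k\le2|\tau|+1$, and 2 gives $\Pb(|\gamma|_1>|\tau|\log Q_0+r\mid\tau)\le e^{-4r}$. \hfill$\square$

\subsection{Demonstration of Proposition \ref{prop:trees}}
\label{sec:demotrees}

We join $0$ to $U$ by a family $U^\lambda$ of solutions. This family is bounded and holomorphic in $\lambda$ near $[0,1]$, and near $\lambda=0$ it is a convergent combination of trees. A conformal map then expresses $U^1$ through the Taylor coefficients at $0$.

\paragraph{Step 1: a path of bounded solutions.}
Set $f_\mu(t,x,y,z)=F(\mu\phi(t,x),y,q(z))$. For $\mu\in[0,1]$ and a continuous function $\chi:[0,T]\to[0,1]$, let $U[\mu,\chi]$ be the bounded solution of
\begin{align}
V=\mu\,\Gc+\Kc\big[\chi\,f_\mu(\cdot,\Pi V)\big].
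\label{eq:path}
\end{align}
The function $f_\mu(t,x,\Pi V)$ is bounded by $C$ and is $C$-Lipschitz in $(\mu,V)$. By Lemma \ref{lem:stab}, $U[\mu,\chi]$ is well defined and is $C$-Lipschitz in $(\mu,\chi)$ for the uniform norms. We have $U[0,0]=0$ and $U[1,1]=U$.

We first join $(0,0)$ to $(1,1)$ by a continuous path. Keeping $\chi=0$, increase $\mu$ from $0$ to $1$. The solution is $\mu\Gc$, which is bounded by $M$ because $(g,Dg)=U(T,\cdot)$.

Then keep $\mu=1$. Let $\chi$ be $0$ before $t_0-\delta$, $1$ after $t_0$ and affine in between, and decrease $t_0$ from $T+\delta$ to $0$. Put $t_1=\min(t_0,T)$. By uniqueness, the solution $V$ equals $U$ on $[t_1,T]$. For $t<t_1$, the semigroup property and \eqref{eq:Ksup} give
\[
|V(t,\cdot)-P_{t_1-t}U(t_1,\cdot)|\le C(\delta+2\sqrt\delta).
\]
For a small enough constant $\delta$, we get $|V|\le M+\frac12$ along the whole path.

Parameterize this path by $\lambda\in[0,1]$, and replace $\mu(\lambda)$ and $\chi(\lambda,t)$ by their Bernstein polynomials. These take values in $[0,1]$, converge uniformly, and keep the values at $\lambda=0$ and $\lambda=1$. For a large enough degree we obtain polynomials, depending only on $(T,M,p,F)$, such that
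\[
\mu(0)=0,\qquad\chi(0,\cdot)=0,\qquad\mu(1)=1,\qquad\chi(1,\cdot)=1,
\]
and such that $U^\lambda:=U[\mu(\lambda),\chi(\lambda,\cdot)]$ satisfies $|U^\lambda|\le M+1$ for all $\lambda\in[0,1]$.

\paragraph{Step 2: holomorphic extension near $[0,1]$.}
Extend the dot product bilinearly to complex vectors. For $\mu\in[0,1]$ and real $V$ with $|V|\le M+1$, the arguments of $F$ lie in a fixed compact box. On a complex neighborhood of this box, $F$ has a holomorphic extension with bounded derivatives. Also $|q_i(z)-q_i(z')|\le(1+|z|+|z'|)|z-z'|$. So there is a constant $\delta_1\in(0,1]$ such that $f_\mu(t,x,V)$ is holomorphic in $(\mu,V)$, bounded by $C$ and $C$-Lipschitz, when $\mu$ and $V$ are within distance $\delta_1$ of such real values.

Fix $\lambda_0\in[0,1]$ and take a complex $\lambda$ with $|\lambda-\lambda_0|<2\eta$. For a small constant $\eta$, $\mu(\lambda)$ is within $\delta_1$ of $[0,1]$ and $|\chi(\lambda,\cdot)|\le2$. Consider the map
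\[
V\longmapsto\mu(\lambda)\Gc+\Kc\big[\chi(\lambda,\cdot)f_{\mu(\lambda)}(\cdot,V)\big]
\]
on the set of complex Borel functions with $N_b(V-U^{\lambda_0})\le\delta_1e^{-bT}$. On this ball $|V-U^{\lambda_0}|\le\delta_1$ everywhere. For a large constant $b$, the map is $\frac12$-Lipschitz for $N_b$. It moves the center $U^{\lambda_0}$ by at most $C\eta$. After decreasing $\eta$, it therefore sends the ball into itself.

Its iterates, started at the center, are holomorphic in $\lambda$ at each point $(t,x)$. They converge uniformly to a fixed point bounded by $M+2$. For $\lambda\in[0,1]$ this fixed point is real and solves \eqref{eq:path}, so it is $U^\lambda$. By the identity theorem, the extensions obtained from different $\lambda_0$ agree. Thus, for each $(t,x)$, the map $\lambda\mapsto U^\lambda(t,x)$ is holomorphic and bounded by $M+2$ on
\[
\Omega=\{\lambda\in\mathbb C:\ \mathrm{dist}(\lambda,[0,1])<2\eta\}.
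\]

\paragraph{Step 3: an algebra of trees.}
Let $\Ac_0$ be the space of sums $h=\sum s_\tau[\tau]$ over scalar trees, with complex coefficients such that $\sum|s_\tau|Q^{|\tau|}<\infty$. The norm of $h$ is the infimum of this quantity over all its representations. Define $\Ac_1$ in the same way with vector trees. By Lemma \ref{lem:mom}, these norms dominate the uniform norm. Both spaces are quotients of weighted $\ell^1$ spaces by closed subspaces, so they are complete.

Each of the five rules adds one node, and it is linear or bilinear and continuous for the uniform norm. Hence \emph{each rule acts on these spaces with norm at most $Q$}.

Let $\Ec$ be the space of $h\in\Ac_0$ such that $h(t,\cdot)$ is $C^1$ for $t<T$ and $\rho Dh\in\Ac_1$. By convention $\rho Dh=0$ at $t=T$. We set
\[
\|h\|_\Ec=\|h\|_{\Ac_0}+\|\rho Dh\|_{\Ac_1}.
\]
Convergence in these norms is uniform, so $\Ec$ is complete. The Leibniz rule gives $\|hh'\|_\Ec\le Q\|h\|_\Ec\|h'\|_\Ec$. The functions $1$, $t=T-\rho^2$ and $\phi_i$ belong to $\Ec$, with norms at most $C$.

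For $(\mu,h)\in\mathbb C\times\Ec$, let $y=\mu P_{T-t}g+Kh$. We claim that
\begin{align}
y&=\mu A_0g+\rho^2A_1h,\label{eq:y0}\\
Dy&=\mu A_0Dg+2\rho\,A_2(\rho Dh),\label{eq:y1}\\
\rho\,D^2y\;v&=\mu B_0(v,Dg)+\pi\rho\,B_3(v,\rho Dh)\qquad\text{for every } v\in\Ac_1.\label{eq:y2}
\end{align}
The first identity is the substitution \eqref{eq:subst}. For the second, write $Z=\rho Dh$, which is bounded, and differentiate under the integral:
\[
Dy(t,\cdot)=\mu P_{T-t}Dg+\int_t^T\frac{P_{r-t}Z(r,\cdot)}{\sqrt{T-r}}\,dr .
\]
This is \eqref{eq:y1}, by \eqref{eq:subst}. The function $(r-t)^{-1/2}(T-r)^{-1/2}$ is integrable, so we can differentiate once more using \eqref{eq:weight}. For $t<T$ we find that $y(t,\cdot)$ is $C^2$, and that the derivative of $Dy$ in a fixed direction $v$ is
\[
\frac\mu\rho\,\E\big[(G\cdot v)Dg(x+\rho G)\big]+\int_t^T\frac{\E\big[(G\cdot v)\,Z(r,x+\sqrt{r-t}\,G)\big]}{\sqrt{r-t}\,\sqrt{T-r}}\,dr .
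\]
Taking $v=v(t,x)$ and using \eqref{eq:subst} gives \eqref{eq:y2}. At $t=T$ its right-hand side vanishes, in agreement with our convention.

Let $y'$ be associated with a second pair $(\mu',h')$. Since Hessians and the $H_i$ are symmetric,
\[
\rho D(a_i\cdot Dy)=\rho\,D^2y\,a_i,\qquad
\rho D(Dy\cdot H_iDy')=\rho\,D^2y\,(H_iDy')+\rho\,D^2y'\,(H_iDy).
\]
By \eqref{eq:y0}--\eqref{eq:y2}, all these functions are obtained from leaves and from $h,h',\rho Dh,\rho Dh'$ by a bounded number of rules. Therefore:
\begin{itemize}
\item the maps sending $(\mu,h)$ to $y\in\Ec$, to $Dy\in\Ac_1$ and to $a_i\cdot Dy\in\Ec$ are linear, with norms at most $C$;
\item the map sending the two pairs to $Dy\cdot H_iDy'\in\Ec$ is bilinear, with norm at most $C$.
\end{itemize}

\paragraph{Step 4: small values of $\lambda$.}
The Taylor series of $F$ at $0$ converges absolutely near $0$. Since $\Ec$ is complete and its product is bounded, composition with $F$ maps a ball of $\Ec^{2p+1}$, centered at $0$ and of constant radius, into $\Ec$. On this ball it is holomorphic, bounded by $C$ and $C$-Lipschitz.

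By Step 3 there is a constant $\delta_2>0$ with the following property. If $|\mu|\le\delta_2$ and $\|h\|_\Ec\le\delta_2$, then $(\mu\phi,y,q(Dy))$ lies in that ball and $|(y,Dy)|\le1$.

For $|\lambda|\le1$ we have $|\mu(\lambda)|+\|\chi(\lambda,\cdot)\|_\Ec\le C|\lambda|$. So there is a constant $\delta_3\in(0,\min(1,2\eta))$ such that, for $|\lambda|<\delta_3$, the map
\[
h\longmapsto\chi(\lambda,\cdot)\,F\big(\mu(\lambda)\phi,\,y,\,q(Dy)\big),\qquad y=\mu(\lambda)P_{T-t}g+Kh,
\]
is a $\frac12$-contraction of $\{\|h\|_\Ec\le\delta_2\}$. Its iterates, started at $0$, are holomorphic in $\lambda$ and converge uniformly.

For $\lambda\in[0,\delta_3)$, the pair $(y,Dy)$ associated with the fixed point is real and solves \eqref{eq:path}. So it equals $U^\lambda$, and by the identity theorem this holds on the whole disc. Hence $\lambda\mapsto U^\lambda$ is holomorphic on $\{|\lambda|<\delta_3\}$ with values in $\Ac_0\times\Ac_1$, and its norm in this space is at most $C$.

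\paragraph{Step 5: summation.}
Let $\varrho=1-e^{-1-1/\eta}$ and $\Phi(z)=-\eta\log(1-\varrho z)$ for complex $|z|<1$. Then
\[
-\eta<\mathrm{Re}\,\Phi<1+\eta,\qquad|\mathrm{Im}\,\Phi|<\pi\eta/2 .
\]
Since $1+\pi^2/4<4$, $\Phi$ maps the unit disc into $\Omega$. Moreover $\Phi(0)=0$, and $\Phi(z_1)=1$ for the constant $z_1=(1-e^{-1/\eta})/\varrho\in(0,1)$.

Write $U^{\Phi(z)}=\sum_{j\ge0}V_jz^j$. Choose a constant $\delta_4\in(0,\frac12]$ such that $|\Phi(z)|<\delta_3$ for $|z|\le\delta_4$. Cauchy's estimates, applied with Step 2 and with Step 4, give
\[
\sup_{t,x}|V_j|\le M+2,\qquad\|V_j\|_{\Ac_0\times\Ac_1}\le C\delta_4^{-j}.
\]
The partial sum $\sum_{j\le J}V_jz_1^j$ is thus within $Cz_1^J$ of $U^1=U$, uniformly in $(t,x)$. Its norm in $\Ac_0\times\Ac_1$ is at most $C\delta_4^{-J}$. Take the smallest $J\ge0$ with $Cz_1^J\le\eps$. The norm is then at most $C\eps^{-\kappa}$, with $\kappa=\log\delta_4/\log z_1$. Since $U$ and the $[\tau]$ are real, we may replace the coefficients by their real parts. \hfill$\square$

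\subsection{Demonstration of Proposition \ref{prop:units}}

\paragraph{Products as averages of ReLU functions.}
Let $k\ge2$, let $\gamma\in\R^k$, and let $w$ be uniform in $\{-1,1\}^k$. Expanding the power gives $\E[w_1\cdots w_k(w\cdot\gamma)^k]=k!\,\gamma_1\cdots\gamma_k$. We also have
\[
r^k=r_+^k+(-1)^k(-r)_+^k,\qquad\frac{r_+^k}{k!}=\int_0^\infty(r-b)_+\frac{b^{k-2}}{(k-2)!}\,db .
\]
Since $w$ and $-w$ have the same law, it follows that
\begin{align}
\gamma_1\cdots\gamma_k=2\,\E\Big[w_1\cdots w_k\int_0^\infty(w\cdot\gamma-b)_+\frac{b^{k-2}}{(k-2)!}\,db\Big].
\label{eq:relu}
\end{align}
The part of the integral over $b>R$ vanishes unless $w\cdot\gamma>R$, and it is at most $e^{|\gamma|_1}$. Removing it therefore changes the right-hand side of \eqref{eq:relu} by at most $2e^{2|\gamma|_1-R}$.

\paragraph{Analytic drivers.}
Take the coefficients $s_\tau$ of Proposition \ref{prop:trees} with accuracy $\eps/3$. Replace each tree by the product of the leaf $1$ with this tree. The values do not change, and every unit with $s_\tau\ne0$ now has $k\ge2$ entries. We still have $S:=\sum|s_\tau|Q^{|\tau|}\le C\eps^{-\kappa}$.

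Define $R$ by $e^R=1+3S/\eps$. For a unit with tree $\tau$, set $c^\star=0$ if $s_\tau=0$, and otherwise
\[
c^\star=\frac{2s_\tau}{\Pb(\tau)}\;w^0_1\cdots w^0_k\;e^{b^0}\frac{(b^0)^{k-2}}{(k-2)!}\;1_{\{b^0\le R\}}\;o .
\]
Then $|c^\star|\le2e^{2R}|s_\tau|\,|o|/\Pb(\tau)$. Also $1+\sigma^2\le e^{2|\gamma|_1}$ and $\E[|o|^4\mid\tau]\le3d^2$. The Cauchy--Schwarz inequality and Lemma \ref{lem:mom} give
\[
\E\big[|c^\star|^2(1+\sigma^2)\big]\le\sum_\tau\frac{4e^{4R}s_\tau^2}{\Pb(\tau)}\;2d\,Q_0^{|\tau|}\le16\,d\,e^{4R}S^2\le Cd\,\eps^{-\kappa}.
\]
To compute $\E[c^\star\sigma]$, integrate first over $(w^0,b^0)$ and use \eqref{eq:relu}. Lemma \ref{lem:mom} and \eqref{eq:bessel} then give
\[
\Big|\E[c^\star\sigma]-\sum_\tau s_\tau[\tau]\Big|\le2e^{-R}\sum_\tau|s_\tau|\,\E\big[e^{4|\gamma|_1}\mid\tau\big]^{1/2}\le2e^{-R}S\le\frac{2\eps}3 .
\]
This proves the proposition under Assumption \ref{ass:an}.

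\paragraph{Locally Lipschitz drivers.}
For $|V|\le M+2$, the arguments of $F$ lie in a fixed compact box. Let $\widetilde F$ be a polynomial within $\delta$ of $F$ on this box. Let $\widetilde U$ be the fixed point of $\Tc$ with $\widetilde F$ in place of $F$. Then $|\widetilde U-\Tc\widetilde U|\le C\delta$. Lemma \ref{lem:stab}, applied to the driver $\bar f$, gives $|\widetilde U-U|\le C\delta$.

Choose $\delta$ so that this bound is $\eps/2$. Then $|\widetilde U|\le M+1$, so $\widetilde U$ solves \eqref{eq:fk} for $\widetilde F$. Apply the analytic case to $(\widetilde F,M+1)$ with accuracy $\eps/2$. The law of a unit depends neither on $F$ nor on $M$, so this concludes the proof. \hfill$\square$

\subsection{Demonstration of Proposition \ref{prop:sgd}}

\paragraph{Step 1: the weighted norm.}
For every bounded Borel function $h$,
\begin{align}
\|\Kc h\|\le\frac{\|h\|}{4L}.
\label{eq:contr}
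\end{align}
This is the classical estimate for backward equations \cite{EPQ}; we recall its proof. Let $h$ be smooth with compact support, and let $y=Kh$. Then $\partial_ty+\frac12\Delta y=-h$ and $y(T,\cdot)=0$. It\^o's formula for $e^{\beta t}y(t,X_t)^2$ gives
\[
\beta\|y\|^2+\|Dy\|^2\le2\langle y,h\rangle\le(\beta-1)\|y\|^2+\frac{\|h\|^2}{\beta-1},
\]
which is \eqref{eq:contr}. A bounded Borel function is an almost everywhere limit of uniformly bounded functions of this kind. Both sides pass to the limit by dominated convergence.

\paragraph{Step 2: the mean gradient.}
Condition on the $m$ units. Their lists are then bounded functions of $(t,x)$. Write $\omega_j=(w_j,b_j)$ and $\bar\gamma^j=(\gamma^j,-1)$. The Jacobian used in the chain rule acts on a direction $\vartheta=(c_j',\omega_j')_j$ by
\[
J_\theta\vartheta=\frac1{\sqrt m}\sum_j\Big[c_j'\,(\omega_j\cdot\bar\gamma^j)_++c_j\,1_{\{\omega_j\cdot\bar\gamma^j>0\}}\;\omega_j'\cdot\bar\gamma^j\Big].
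\]
Let $\E_s$ be the expectation over the samples of one step. The two inner samples are independent, so
\[
\E_s\big[\nabla\widehat\ell(\theta)\big]\cdot\vartheta=2\Big\langle U_\theta-\Tc U_\theta,\ J_\theta\vartheta-\Kc\big[\bar f'(\cdot,U_\theta)\cdot J_\theta\vartheta\big]\Big\rangle .
\]

Let $\theta^\star$ be any parameter. Take $\vartheta=\theta-\theta^\star$, and set
\[
V=U_\theta-U,\qquad R_\theta=U-U_\theta-J_\theta(\theta^\star-\theta),
\]
so that $J_\theta\vartheta=V+R_\theta$. We use $U=\Tc U$ and \eqref{eq:contr}. The first factor of the scalar product is within $\frac14\|V\|$ of $V$. The second is within $\frac14\|V\|+\frac54\|R_\theta\|$ of $V$. Consequently
\begin{align}
\E_s\big[\nabla\widehat\ell(\theta)\big]\cdot(\theta-\theta^\star)\ \ge\ \tfrac78\|V\|^2-\tfrac{25}8\|V\|\,\|R_\theta\|\ \ge\ \tfrac12\|U_\theta-U\|^2-7\|R_\theta\|^2 .
\label{eq:star}
\end{align}

\paragraph{Step 3: estimates near the initial weights.}
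Write $\Lambda=\Lambda(\eps)$, and let $c_j^\star$ be the vector of Proposition \ref{prop:units} for the $j$-th unit. Let $\theta^\star$ have the hidden weights $\omega_j^0$ of $\theta_0$ and the output weights $c_j^\star/\sqrt m$. Then $U_{\theta^\star}$ is the mean of $m$ independent copies of $c^\star\sigma$, so
\begin{align}
\E|\theta^\star-\theta_0|^2\le d\Lambda,\qquad\E\|U_{\theta^\star}-U\|^2\le\eps^2+d\Lambda/m .
\label{eq:comp}
\end{align}
Define the ball $\Theta=\{|\theta-\theta_0|\le\sqrt n\}$ and the event $E_0=\{|\theta^\star-\theta_0|\le\sqrt n/2\}$. By \eqref{eq:comp}, $\Pb(E_0^c)\le4d\Lambda/n$.

Let $\gamma_{\max}=\max_j|\bar\gamma^j|$. Bounding a maximum by a sum and using Lemma \ref{lem:mom}, we have at every point
\[
\E\gamma_{\max}^4\le Cm,\qquad\E\gamma_{\max}^2\le\big(\E\gamma_{\max}^{12}\big)^{1/6}\le Cm^{1/6}.
\]
On $E_0$ and for $\theta\in\Theta$, the formula for $J_\theta$ gives
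\[
\big|U_\theta+J_\theta(\theta^\star-\theta)-U_{\theta^\star}\big|\le\frac1{\sqrt m}\sum_j\Big(\frac{|c_j^\star|}{\sqrt m}+|c_j|\Big)|\omega_j-\omega_j^0|\,|\bar\gamma^j|\le\frac{2n}{\sqrt m}\,\gamma_{\max}.
\]
Hence $\|R_\theta\|\le\bar R:=\|U_{\theta^\star}-U\|+2nm^{-1/2}\|\gamma_{\max}\|$. Since $m=n^3$,
\begin{align}
\E\bar R^2\le C\big(\eps^2+d\Lambda/n+n^{-1/2}\big).
\label{eq:Rbar}
\end{align}

We now bound the size of the gradient. Set
\[
\Gamma^2=\frac2m\sum_j|\omega_j^0|^2|\bar\gamma^j|^2+\frac{2n}m\,\gamma_{\max}^2 .
\]
Then $\E\,\Gamma(t,x)^4\le C$ at every point. For $\theta\in\Theta$, the Cauchy--Schwarz inequality shows that the operator norm of $J_\theta(t,x)$ is at most $\Gamma(t,x)$, and that $|U_\theta|\le\sqrt n\,\Gamma$. Let $(\alpha^1,G^1)$ and $(\alpha^2,G^2)$ be the two inner samples. Since $g$, $Dg$, $\bar f$ and $\bar f'$ are bounded, for every $\theta\in\Theta$ we have
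\[
|\nabla\widehat\ell(\theta)|\le\Xi:=C\sum_{\{i,j\}=\{1,2\}}\big(\sqrt n\,\Gamma+1+|G^i|\big)\big(\Gamma+(1+|G^j|)\,\Sh_{\alpha^j,G^j}\Gamma\big),
\]
where the functions are evaluated at $(\zeta,X_\zeta)$. The samples are independent of the units. Integrating first over the units and then over the samples gives
\begin{align}
\E\,\Xi^2\le C(n+d)d\le Cnd .
\label{eq:Xi}
\end{align}

\paragraph{Step 4: the descent.}
Let $\bar k$ be the minimum of $n^3$ and of the first index $k$ with $\theta_k\notin\Theta$. On $E_0\cap\{k<\bar k\}$, inequality \eqref{eq:star} gives
\[
\E_s|\theta_{k+1}-\theta^\star|^2\le|\theta_k-\theta^\star|^2-n^{-2}\|U_{\theta_k}-U\|^2+14n^{-2}\bar R^2+n^{-4}\,\E_s\Xi^2 .
\]
This event is known before the samples of step $k$ are drawn. Multiply by its indicator, take expectations, sum over $k<n^3$ and divide by $n$. With \eqref{eq:comp}, \eqref{eq:Rbar} and \eqref{eq:Xi}, we obtain
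\[
\E\Big[1_{E_0}\Big(\frac{|\theta_{\bar k}-\theta^\star|^2}n+\frac1{n^3}\sum_{k<\bar k}\|U_{\theta_k}-U\|^2\Big)\Big]\le\frac{d\Lambda}n+14\,\E\bar R^2+\frac{\E\,\Xi^2}{n^2}\le\delta_n,
\]
where $\delta_n=C(\eps^2+d\Lambda/n+n^{-1/2})$.

On $E_0\cap\{\bar k<n^3\}$ we have $|\theta_{\bar k}-\theta^\star|\ge\sqrt n/2$, so this event has probability at most $4\delta_n$. On $E_0\cap\{\bar k=n^3\}$, the normalized sum above is the mean of $\|U_{\widehat\theta}-U\|^2$ over the choice of $\widehat\theta$. Therefore
\[
\E\big[1\wedge\|U_{\widehat\theta}-U\|^2\big]\le\frac{4d\Lambda}n+4\delta_n+\delta_n ,
\]
which is the required bound. \hfill$\square$

\subsection{Demonstration of Theorem \ref{th:main}}
\label{sec:demoth}

\paragraph{Cost.}
Drawing a unit and putting its entries in the form \eqref{eq:entries} costs $O(d^2|\tau|)$. One training step evaluates the network, and propagates derivatives backwards, at three points. This costs $O(d|\tau|)$ per unit. Since $\E|\tau|\le C$ and $d\le n$, the expected total, including the post-processing, is at most $C(d^2n^3+dn^6+dn^4)\le Cdn^6$.

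\paragraph{Error.}
Let $Y=1\wedge\|U_{\widehat\theta}-U\|^2$. The projection $\Pi$ is bounded and $1$-Lipschitz, $\Pi U=U$, and the density of $\zeta$ is bounded below. So, given the trained network,
\[
\int_0^T\E\big|\Pi U_{\widehat\theta}-U\big|^2(t,X_t)\,dt\le CY .
\]

Still given the trained network, $\widehat U_0$ has mean $\Tc U_{\widehat\theta}(0,x_0)$. Its total variance is at most $Cd/n$, because $g$, $Dg$ and $\bar f$ are bounded. To control the bias, set
\[
h(t)=\E\big|\bar f(\cdot,U_{\widehat\theta})-\bar f(\cdot,U)\big|^2(t,X_t).
\]
Then $h\le4L^2$ and $\int_0^Th\,dt\le CY$. Inequality \eqref{eq:Ksup} and H\"older's inequality with exponents $3/2$ and $3$ give
\[
|\Tc U_{\widehat\theta}-U|(0,x_0)\le\int_0^T(1+t^{-1/2})\,h^{1/2}\,dt\le C\Big(\int_0^Th^{3/2}\,dt\Big)^{1/3}\le CY^{1/3}.
\]
By Jensen's inequality, $\mathrm{Err}(n)\le C\big((\E Y)^{2/3}+d/n\big)$. Proposition \ref{prop:sgd} then gives
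\[
\mathrm{Err}(n)\le\varpi(d/n),\qquad\varpi(r)=C\inf_{0<\eps\le1}\big(\eps^2+r\Lambda(\eps)+\sqrt r\big)^{2/3}.
\]
Every $\Lambda(\eps)$ is finite, so $\varpi(r)\to0$ as $r\to0$. This proves the second statement. Under Assumption \ref{ass:an} we have $\Lambda(\eps)\le C\eps^{-\kappa}$. The choice $\eps=r^{1/(\kappa+2)}$ then bounds $\varpi(r)$ by a constant times a positive power of $r$. After renaming $\kappa$, this is the first statement. \hfill$\square$

\end{document}
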